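# The Cost of Reducing Convex Constraints to Monotone Ones in Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of rewriting logic programs with *convex* constraints as programs with *monotone* constraints. A rewriting always exists, but it need not be efficient when constraints are given by procedures that evaluate them. If constraints are accessed as black boxes, there is a one-rule program with $n$ atoms such that every rewriting that is correct in all contexts, has size $s$ and uses $t$ new atoms satisfies $t+\log s=\Omega(n)$. This is optimal up to the constant. If constraints are given by Boolean circuits, then polynomial-size rewritings without new atoms, even under uniform equivalence, would yield polynomial-size separators for all disjoint NP pairs. They would thus rule out one-way functions secure against circuits. A randomized polynomial-time algorithm that finds such rewritings exists if and only if NP = RP.

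## 1. Introduction

We compare two formalisms for logic programming with aggregates: programs with monotone constraints (Marek & Truszczyński, 2004) and programs with convex constraints (Liu & Truszczyński, 2006). The second is defined by a reduction to the first. A convex constraint is the conjunction of its upward and downward closures, so it can be replaced by one monotone constraint and the default negation of another. Liu and Truszczyński use this reduction to transfer their theory to convex constraints, and later work has appealed to it in complexity arguments (Alviano & Faber, 2013).

The reduction treats a constraint as a family of sets. A solver, however, is given a procedure that tests membership in that family, and the closures of an easy constraint can be hard. This leads to our question. *Can a program with efficiently evaluable convex constraints always be replaced by a small program with efficiently evaluable monotone constraints?* The replacement need not use the closures, and it may have many rules of any form. To our knowledge, the question has not been considered before.

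We first show that the answer is positive if only the stable models of the program itself must be preserved. It is also positive, in all contexts, if we may introduce one new atom for each original one.

Our main results show that otherwise the reduction can be expensive. For constraints accessed as black boxes, we prove unconditionally that some programs require either linearly many new atoms or exponential size (Theorem 1).

For constraints given by circuits, a superpolynomial lower bound would imply NP ⊄ P/poly, so we prove conditional results. We show that rewriting with a bounded number of new atoms is at least as hard as separating disjoint NP pairs (Theorem 2). Consequently, if one-way functions secure against circuits exist, convex constraints are superpolynomially more succinct than monotone ones under both strong and uniform equivalence (Corollary 3). Finally, we show that rewritings without new atoms can be found in randomized polynomial time exactly when NP = RP (Theorem 4).

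All the lower bounds hold for programs consisting of a single rule.

## 2. Preliminaries

All programs and domains are finite. We write $Z-a$ for $Z\setminus\{a\}$, and logarithms are binary.

**Constraints.** A *constraint* is a pair $A=(V,C)$, where $V$ is a set of atoms, called its *domain*, and $C\subseteq\mathcal P(V)$. We write $M\models A$ if $M\cap V\in C$. The constraint is *monotone* if $C$ is closed under supersets within $V$. It is *convex* if $X\subseteq Z\subseteq Y$ and $X,Y\in C$ imply $Z\in C$. An atom $a$ stands for $(\{a\},\{\{a\}\})$. We put $\bot=(\emptyset,\emptyset)$ and $ch(V)=(V,\mathcal P(V))$.

**Programs.** A *monotone-constraint rule* has the form
$$A_0\leftarrow A_1,\dots,A_k,\mathbf{not}(A_{k+1}),\dots,\mathbf{not}(A_m),$$
where all $A_i$ are monotone. A *convex-constraint rule* has convex constraints and no negation. Programs are sets of rules, and their models are defined classically. We denote the domain of the head of a rule $r$ by $hset(r)$, and the fact $(D,\{D\})\leftarrow$ by $r_D$.

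**Stable models.** Let $T\subseteq M$. A monotone-constraint rule is *enabled at* $(T,M)$ if $T$ satisfies its non-negated body constraints and $M$ satisfies its negated literals. A convex-constraint rule is enabled at $(T,M)$ if both $T$ and $M$ satisfy its body. The set $T$ is *$M$-closed* for a program if $M\cap hset(r)\subseteq T$ for every rule $r$ enabled at $(T,M)$. A model $M$ is *stable* if no proper subset of $M$ is $M$-closed. We write $St(P)$ for the set of stable models of $P$.

For monotone constraints, this is the usual notion, by Propositions 4 and 7 of Liu and Truszczyński (2006). For a convex-constraint program $P$, they use a monotone-constraint program $mc(P)$ built from the upward and downward closures $A^+$ and $A^-$ of the constraints of $P$. It has the same models as $P$, and it enables a body constraint $A$ at $(T,M)$ when $T\models A^+$ and $M\models A^-$. By convexity, this holds exactly when $T$ and $M$ both satisfy $A$. So the two definitions agree.

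**Size.** A constraint is given by its domain and a Boolean circuit that evaluates it. The size of a circuit counts inputs, gates and wires. The size of a program is the total size of all occurrences of constraints in it. Circuits for monotone constraints may use negation gates, as only the function computed has to be monotone. An *$A$-circuit* may also use gates that evaluate a fixed constraint $A$. Such circuits model black-box access to $A$.

**Translations.** Let $P$ be a convex-constraint program and $H$ a set of atoms not occurring in $P$. A monotone-constraint program $Q$ is a *translation of $P$ with new atoms $H$* if
$$St(P\cup R)=\{M\setminus H: M\in St(Q\cup R)\}$$
for every monotone-constraint program $R$ containing no atom of $H$. For $H=\emptyset$, this is strong equivalence.

For $t\ge1$, a *$t$-translation* is a translation with $t$ new atoms. For a *$0$-translation* we require only uniform equivalence: $H=\emptyset$, and the equality holds for all programs $R=\{r_D\}$. This convention strengthens our lower bounds.

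**Examples.** Testing the upward closure of the weight constraint $w[a_1=w_1,\dots,a_n=w_n]w$ is the subset-sum problem. Thus $mc(P)$ can be hard to evaluate. Yet this constraint has a cheap replacement, namely its lower bound together with its upper bound. Hardness of the closures therefore does not answer our question. △

## 3. Translations of Convex-constraint Programs

We begin with two upper bounds. Both adapt standard devices, and both hold for $A$-circuits as well.

**Proposition 1.** *For every convex-constraint program $P$ there is a monotone-constraint program of polynomial size, without new atoms, that has the same stable models.*

*Proof.* Let $V$ be the set of atoms of $P$. Stability of $M$ can be tested in polynomial time, by checking that $M$ is a model and computing the least $M$-closed set by iteration. For $0\le i\le|V|$, let $F_i$ accept the subsets of $V$ with more than $i$ elements. Let $F_i'$ accept, in addition, the $i$-element sets that are not stable. Both constraints are monotone. The rules $ch(V)\leftarrow$ and $F_i\leftarrow F_i'$ form the required program. □

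**Proposition 2.** *Let $P$ be a convex-constraint program of size $p$ with $n$ atoms, and let $0\le t\le n$. Then $P$ has a translation with $t$ new atoms and of size $O(2^{n-t}np)$.*

*Proof.* Split the set $V$ of atoms into $V_1$ and $V_2$, with $|V_1|=t$. For each $a\in V_1$, introduce a new atom $a'$ and the rule $a'\leftarrow\mathbf{not}(a)$. For $W\subseteq V_1$, put $W'=\{a':a\in W\}$.

Given a convex constraint $A$ and a set $B\subseteq V_2$, define a constraint $A^B$ as follows. For $X\subseteq V$ and $W\subseteq V_1$, let $Y=V\setminus(W\cup B)$. Then $X\cup W'\models A^B$ if either $X\not\subseteq Y$, or both $X$ and $Y$ satisfy $A$. By convexity, this condition is preserved when $X$, $W$ or $B$ grows. In particular, $A^B$ is monotone.

Replace each rule $r=(A_0\leftarrow A_1,\dots,A_m)$ with the following rules, for all $B\subseteq V_2$:
$$ch(hset(r))\leftarrow A_1^B,\dots,A_m^B,\ \mathbf{not}(b)\ (b\in B),$$
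$$\bot\leftarrow A_1^B,\dots,A_m^B,\ \mathbf{not}(A_0^B),\ \mathbf{not}(b)\ (b\in B),\ c\ (c\in V_2\setminus B).$$

In any context $R$, a stable model of the result has the form $N=M\cup(V_1\setminus M)'$, where $M$ contains no new atoms. Such a set $N$ satisfies the rules of the second kind if and only if $M\models P$.

Every $N$-closed set has the form $T\cup(V_1\setminus M)'$ with $T\subseteq M$. If a rule of the first kind for $r$ is enabled at this set and $N$, then so is the one with $B=V_2\setminus M$. That rule is enabled exactly when $r$ is enabled at $(T,M)$. Hence the $N$-closed sets correspond to the $M$-closed sets for $P\cup R$, and the assertion follows. □

## 4. Certificates

For a convex constraint $A$ with an $n$-element domain $V$, we consider the program
$$P_A=\{ch(V)\leftarrow A\}.$$
Every $Y\subseteq V$ is a stable model of $P_A\cup\{r_Y\}$. For $X\subsetneq Y\subseteq V$, we have $Y\in St(P_A\cup\{r_X\})$ if and only if both $X$ and $Y$ satisfy $A$.

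Let $Q$ be a program of size $s$, and let $H$ be a set of $t$ new atoms. For $r\in Q$, $a\in V$ and $T\subseteq H$, define a constraint $G_{r,a,T}$ on $V$: a set $Z$ satisfies it if $(Z-a)\cup T$ satisfies all non-negated constraints in the body of $r$.

**Definition 1.** A *certificate* is a tuple $c=(W,a,r_1,\dots,r_p)$, where $W\subseteq H$, the $r_i$ are distinct rules of $Q$, $1\le p\le t+1$, and $a\in V\cap hset(r_p)$. We put $W_i=W\cap\bigcup_{j\le i}hset(r_j)$ and
$$U_c=\bigwedge_{i=1}^p G_{r_i,a,W_{i-1}}.$$
The certificate is *valid for* $Y\subseteq V$ if $a\in Y$, the set $Y\cup W$ is a stable model of $Q\cup\{r_Y\}$, and $Y\cup W$ satisfies the negated literals of $r_1,\dots,r_p$.

If $Q$ is a monotone-constraint program, all the constraints $G_{r,a,T}$ and $U_c$ are monotone. We record three counts.

- There are at most $2^tns$ constraints $G_{r,a,T}$, and their circuits contain at most $2^tns$ black-box gates in total.
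- There are at most $2^tn(s+1)^{t+1}$ certificates, and each $U_c$ has a circuit of size $O(s+n)$.
- The set of certificates valid for $Y$ is determined by $n+2^t(s+1)$ bits. They specify $Y$ and, for each $W$, whether $Y\cup W$ is stable and which rules have their negated literals satisfied.

**Lemma 1.** *Let $Q$ be a $t$-translation of $P_A$, and let $Y\subseteq V$ satisfy $A$.*

1. *If $c$ is valid for $Y$, $Z\subseteq Y$ and $Z\models U_c$, then $Z\models A$.*
2. *If $X\subsetneq Y$ and $X\models A$, then $X\models U_c$ for some certificate $c$ valid for $Y$.*

*Proof.* (1) Assume first that $t\ge1$. Put $M=Y\cup W$ and
$$R=\{r_{Z-a},\ (Y,\{Y\})\leftarrow a\}.$$
Then $M$ is a model of $Q\cup R$. Let $T$ be $M$-closed for this program, so that $Z-a\subseteq T$. By induction on $i$, the rule $r_i$ is enabled at $(T,M)$ and $W_i\subseteq T$. Thus $a\in T$, and so $Y\subseteq T$. It follows that $T$ is $M$-closed for $Q\cup\{r_Y\}$, and validity gives $T=M$.

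Hence $M\in St(Q\cup R)$, and $Y\in St(P_A\cup R)$. The set $Z-a$ is $Y$-closed for $R$ and is a proper subset of $Y$. So the rule of $P_A$ must be enabled at $(Z-a,Y)$. We obtain $Z-a\models A$ and, by convexity, $Z\models A$.

If $t=0$, then $p=1$. Put $Z_0=Z-a$ and $Z_1=Z_0\cup\{a\}$. Since $Z_1\in St(P_A\cup\{r_{Z_1}\})$, it is a model of $Q$. The negated literals of $r_1$ hold in $Y$, hence in its subset $Z_1$. Thus $r_1$ is enabled at $(Z_0,Z_1)$, and $Z_1\in St(Q\cup\{r_{Z_0}\})$. By uniform equivalence, both $Z_0$ and $Z_1$ satisfy $A$, and $Z$ is one of them.

(2) For some $W\subseteq H$, the set $M=Y\cup W$ is a stable model of $Q\cup\{r_X\}$. It is then also a stable model of $Q\cup\{r_Y\}$. Starting with $T=X$, repeatedly choose a rule $r$ enabled at $(T,M)$ with $M\cap hset(r)\not\subseteq T$, and add $M\cap hset(r)$ to $T$. By stability, this is possible as long as $T\neq M$.

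Stop at the first rule $r_p$ that adds an atom $a\in Y\setminus X$. Each earlier step adds at least one atom of $W$ and nothing else, so $p\le t+1$. The rules chosen are distinct, and before step $i$ we have $T=X\cup W_{i-1}$. As $a\notin X$, the certificate $(W,a,r_1,\dots,r_p)$ has the required properties. □

## 5. A Lower Bound for Black-box Constraints

We will use a random convex family with one hidden maximal set $Y$ and many hidden lower sets $X_u$. The idea is that a monotone function accepting $X_u$ must also accept its supersets outside $Y$, from which the family cannot be found. We show that this forces the function to behave, just above $X_u$, as if it had no access to the family.

### 5.1 A Random Convex Family

Let $K$ be a set of $k$ atoms, $S=\lfloor2^{k/40}\rfloor$ and $m=2S$. We make the following random choices.

- The set $Y$ contains each atom of $K$ with probability $3/4$.
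- Independently for $u=1,\dots,m$, the set $Z_u$ contains each atom of $Y$ with probability $2/3$, and $X_u$ contains each atom of $Z_u$ with probability $1/2$.

We put
$$C=\{Z: X_u\subseteq Z\subseteq Y\text{ for some }u\}.$$
This family is convex. The sets $Z_u$ serve only in the analysis.

For a set $X\subseteq K$, a *random extension* of $X$ is obtained by adding every other atom of $K$ independently with probability $1/3$. Conditioned on $X_u$ alone, $Z_u$ is a random extension of $X_u$.

**Lemma 2.** *Fix, before $C$ is drawn:*

- *a map $g:\mathcal P(K)\to\{0,1\}^{h}$ with $h\le S$;*
- *a family $\mathcal F$ of at most $2^S$ monotone Boolean functions on $\{0,1\}^h$;*
- *for each $Z\subseteq K$, a list of at most $S$ subsets of $K$ that includes $Z$.*

*Call $Z$ blind if no member of its list belongs to $C$. For all sufficiently large $k$, with probability at least $1/2$ there is no pair $(G,\Phi)$ such that $G:\mathcal P(K)\to\{0,1\}^h$ is monotone, $G$ agrees with $g$ on blind sets, $\Phi\in\mathcal F$, and*
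$$\Phi(G(Z))=1\iff Z\in C\qquad\text{for all }Z\subsetneq Y.$$

*Proof.* Put $\eta=Sm(11/12)^k$ and $\theta=\sqrt{\eta/S}$. Since $\log(12/11)>1/8$, we have $\eta/\theta=S\theta=\sqrt{S\eta}=o(1)$.

Let $\nu_Y$ be the distribution of $Z_u$ given $Y$. Consider a fresh sample $Z^*$ from $\nu_Y$ and a fresh random extension $Z_u^\circ$ of $X_u$. We claim that each of these test sets fails to be blind with probability at most $\eta$.

Fix $v\le m$ and a position in the list. Given the test set, the set $D$ at that position is determined, and different atoms are independent. The event $X_v\subseteq D\subseteq Y$ requires each atom of $D$ to be in $Y$, and each atom outside $D$ to be outside $X_v$. We have the following conditional probabilities.

| Test set | Condition on the atom | Not in $Y$ | In $X_v$ |
|---|---|---|---|
| $Z^*$ | not in $Z^*$ | $1/2$ | $1/6$ |
| $Z_u^\circ$, $v=u$ | in $Z_u^\circ$ | $1/6$ | $1/2$ |
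| $Z_u^\circ$, $v\ne u$ | not in $Z_u^\circ$ | $1/3$ | $2/9$ |

In each line, the condition holds with probability $1/2$, independently for different atoms. An atom meeting it violates its requirement with probability at least $1/6$, whether or not it is in $D$. So the event has probability at most $(\frac12+\frac12\cdot\frac56)^k=(11/12)^k$. A union bound proves the claim.

Let $\beta_u$ be the probability that $Z_u^\circ$ is not blind, given $Y,X_1,\dots,X_m$. Call a coordinate $j$ *active at* $X$ if $g_j$ is $0$ on a random extension of $X$ with probability at most $\theta$. Call $u$ *good* if $X_u\ne Y$, $\beta_u\le\theta$, and $g_j(Z_u)=1$ for every $j$ active at $X_u$. The probability that $u$ is not good is at most $2^{-k}+\eta/\theta+S\theta=o(1)$.

With probability $1-o(1)$, the following statements all hold:

(a) at least $3/4$ of the indices $u$ are good;

(b) the sets that are not blind have $\nu_Y$-measure at most $1/4$;

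(c) for every $\Phi\in\mathcal F$, the fraction of indices $u$ with $\Phi(g(Z_u))=1$ is less than $\nu_Y(\Phi\circ g=1)+1/2$.

Statements (a) and (b) follow from Markov's inequality. For (c), the sets $Z_u$ are independent samples from $\nu_Y$ given $Y$. By Hoeffding's inequality, (c) fails with probability at most $2^Se^{-m/2}=(2/e)^S$.

Assume (a)–(c), and suppose that a pair $(G,\Phi)$ exists. Let $u$ be good and $G_j(X_u)=1$. By monotonicity, $G_j$ is $1$ on every extension of $X_u$. So $g_j(Z_u^\circ)=0$ only if $Z_u^\circ$ is not blind. Since $\beta_u\le\theta$, the coordinate $j$ is active at $X_u$, and $g_j(Z_u)=1$. Thus $G(X_u)\le g(Z_u)$ coordinatewise, and
$$\Phi(g(Z_u))\ge\Phi(G(X_u))=1.$$

On the other hand, a blind set $Z\subseteq Y$ is not in $C$. In particular, it differs from $Y$, and $\Phi(g(Z))=\Phi(G(Z))=0$. By (b), $\nu_Y(\Phi\circ g=1)\le1/4$. Together with (a), this contradicts (c). □

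### 5.2 Size and New Atoms

A translation may store information about $C$ in its circuits. To make this useless, we combine many independent copies of $C$.

For a bit string $\tau$, let $[\tau]$ denote its encoding with two atoms per position, exactly one of which is present. Encodings of distinct strings of the same length are incomparable. We refer to these strings as *tags*.

**Theorem 1.** *For every sufficiently large $n$ there is a convex constraint $A$ with $n$ atoms such that every $t$-translation of $P_A$ whose constraints are given by $A$-circuits has size $s$ satisfying*
$$t+\log s\ge n/300.$$

*Proof.* Put $k=\lfloor n/7\rfloor$. For each tag $\tau\in\{0,1\}^{3k}$, draw independently a family $C_\tau$ as above, with maximal set $Y_\tau$. Let $A$ accept exactly the sets $[\tau]\cup Z$ with $Z\in C_\tau$. Any leftover atoms of the domain occur in no accepted set. Comparable accepted sets have the same tag, so $A$ is convex.

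Fix a description of a program $Q$, with black-box gates, and of a set $H$, such that $t+\log s<n/300$. For large $n$, both $2^tns+1$ and $n+2^t(s+1)$ are at most $S$. Every possible set of valid certificates defines a monotone function of the values of the constraints $G_{r,a,T}$, namely the disjunction of the corresponding $U_c$. Let $\mathcal F$ consist of these functions. Then $|\mathcal F|\le2^S$.

We reveal the families $C_\tau$ in rounds. In a round, choose a tag $\tau$ whose family is still hidden. For every $Z\subseteq K$, evaluate all the circuits $G_{r,a,T}$ on $[\tau]\cup Z$. Answer *false* at each black-box gate whose input has the form $[\tau]\cup D$ with $D\subseteq K$. Answer all other gates correctly, revealing families with other tags as needed. Let $g(Z)$ be the vector of outputs, and let the list of $Z$ consist of $Z$ and the sets $D$ encountered. Finally, reveal $C_\tau$, which is independent of everything seen before.

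If $Z$ is blind, this evaluation coincides with the true one. Hence, if $Q$ is a $t$-translation of $P_A$, Lemma 1 applied to $[\tau]\cup Y_\tau$ supplies a pair $(G,\Phi)$ as in Lemma 2. So each round excludes $Q$ with conditional probability at least $1/2$.

A round reveals at most $S2^k+1\le2^{2k}$ families, and we can perform $2^k$ rounds. Thus $Q$ is a $t$-translation with probability at most $2^{-2^k}$. Up to renaming atoms outside the domain of $A$, there are $2^{O(S\log S)}$ descriptions to consider. For large $k$, some choice of $A$ excludes them all. □

In this model $P_A$ has size $O(n)$, and Proposition 2 gives $t+\log s\le n+O(\log n)$ for every $t\le n$. So the bound is optimal up to the constant. In particular, $\Theta(n)$ new atoms are necessary and sufficient for polynomial size in the worst case.

## 6. Lower Bounds for Constraints Given by Circuits

A translation of an ordinary circuit may inspect its gates, so the preceding argument no longer applies. We use a reduction instead. A circuit *separates* disjoint sets $L_0$ and $L_1$ if it rejects $L_0$ and accepts $L_1$.

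**Examples.** Let $L_0,L_1$ be disjoint NP sets, and take three blocks of atoms. Let $A$ accept a set if its first block encodes a string $z$ and one of two cases holds:

- the second block encodes a witness for $z\in L_0$, and the third is empty;
- the second block is full, and the third encodes a witness for $z\in L_1$.

The accepted sets form an antichain, so $A$ is convex. Consider the set that encodes $z$, with the second block full and the third empty. It is never accepted. It lies above an accepted set if $z\in L_0$, and below one if $z\in L_1$. So if $A$ is the conjunction of a monotone constraint and the negation of another, the first of these distinguishes $L_0$ from $L_1$. △

This argument says nothing about programs with several rules, which can treat the two cases separately. We need many cases, of which any one monotone constraint can serve only a small fraction.

### 6.1 Boxes and Probes

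Let $4\le k\le d$, and let $q$ be the least odd power of $3$ with $q\ge(8d)^{10}$. Let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. We use two standard facts. First, $\chi(-1)=-1$. Second, the matrix $(\chi(v-u))_{u,v}$ has operator norm $\sqrt q$, because its product with its transpose is $q$ times the identity minus the all-ones matrix.

Choose $k+d$ distinct elements of $\mathbb F_q$, called *positions*. We call $k$ of them *rows* and the others *columns*. A *header* is a polynomial over $\mathbb F_q$ of degree less than $k$. It is determined by its values at any $k$ positions. We write $y\to y'$ if $\chi(y'(i)-y(i))\ge0$ for every row $i$. A *word* assigns a bit to each column.

The *box atoms* are $row(i,u)$ and $col(j,u,b)$, for rows $i$, columns $j$, $u\in\mathbb F_q$ and $b\in\{0,1\}$.

**Definition 2.** For a header $y$ and a word $x$, the *box* $B(y,x)$ consists of all sets $Z$ of box atoms such that:

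1. for each row $i$, we have $row(i,y(i))\in Z$, and $row(i,u)\in Z$ implies $\chi(y(i)-u)\ge0$;
2. for each column $j$, we have $col(j,y(j),x_j)\in Z$ and $col(j,y(j),1-x_j)\notin Z$.

A box is an interval with endpoints $X(y,x)\subsetneq Y(y,x)$. Since $\chi(-1)=-1$, at most one header satisfies the first condition for a given $Z$. So $Z$ belongs to at most one box, which can be found in time polynomial in $q$. Members of distinct boxes with the same header are incomparable. Hence any union of boxes with a common header is convex.

Let $y\to y'$ with $y\ne y'$, and let $J$ be the set of columns on which these headers agree. Then $|J|<k\le d$. For $g\in\{0,1\}^J$, the *probe* $Z(y,y',g)$ consists of:

- $row(i,y(i))$ for each row $i$;
- $col(j,y(j),g_j)$ for each $j\in J$;
- both $col(j,y(j),0)$ and $col(j,y(j),1)$ for each column $j\notin J$.

A probe belongs to no box: its rows force the header $y$, and a column outside $J$ violates the second condition. Directly from the definitions, every word $x$ extending $g$ satisfies
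$$X(y,x)\subseteq Z(y,y',g)\subseteq Y(y',x).\tag{1}$$

Let $f$ be any Boolean function on probes, and let $g$ assign bits to a set $J$ of columns. The pair $(y,g)$ *passes* if, for every $y'\ne y$ that agrees with $y$ on exactly the columns in $J$,
$$y\to y'\ \Rightarrow\ f(Z(y,y',g))=1,\qquad y'\to y\ \Rightarrow\ f(Z(y',y,g))=0.$$

**Lemma 3.** *Given the values of $f$ on all probes, one can compute in time $q^{O(k)}$ a list $\Lambda(f)$ of at most $q^{0.9k}$ headers with the following property. If $(y,g)$ passes for every restriction $g$ of some word $x$, then $y\in\Lambda(f)$.*

*Proof.* Consider pairs $(y,g)$ in which $g$ is defined on at most $k$ columns. By downward recursion on the number of these columns, call $(y,g)$ *alive* if:

- it passes; and
- when $g$ has fewer than $k$ columns, for each further column at least one of the two extensions of $g$ to that column gives an alive pair.

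Let $\Lambda(f)$ consist of the headers $y$ for which $(y,\emptyset)$ is alive. There are at most $q^k(2d+1)^k$ pairs, so the running time is as stated. If all restrictions of $x$ pass, then all those with at most $k$ columns are alive. It remains to bound the length of the list.

Suppose that $|\Lambda(f)|>q^{0.9k}$. Put $\rho=q^{0.6}$ and $\theta=\rho/2$. For a set $J$ of at most $k$ positions, values $v\in\mathbb F_q^J$, and bits $g$ on the columns in $J$, let
$$F(J,v,g)=\{y: y|_J=v\text{ and }(y,g)\text{ is alive}\}.$$
Choose $(J,v,g)$ maximizing $\rho^{|J|}|F(J,v,g)|$, and write $F=F(J,v,g)$. Then
$$q^{0.9k}<\rho^{|J|}|F|\le q^{k-0.4|J|}.$$
It follows that $|J|<k/4$ and $|F|>q^{0.75k}\ge\rho^{k+1}$.

Let $y$ be uniform on $F$. We claim that for every set $I$ of at most $k+1$ positions outside $J$, and every $w\in\mathbb F_q^I$,
$$\Pr[y|_I=w]\le\theta^{-|I|}.\tag{2}$$
If $|I|+|J|>k$, at most one header qualifies, and (2) follows from the bound on $|F|$. Otherwise, by the definition of an alive pair, each qualifying header belongs to $F(J\cup I,v\cup w,g')$ for one of at most $2^{|I|}$ extensions $g'$ of $g$. By maximality, each of these sets has at most $\rho^{-|I|}|F|$ elements. This proves (2).

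Now let $y,y'$ be independent and uniform on $F$, and let $R$ be the set of rows outside $J$. For $I\subseteq R$, put $\chi_I=\prod_{i\in I}\chi(y'(i)-y(i))$, and let
$$\omega=\sum_{I\subseteq R}\chi_I=\prod_{i\in R}\bigl(1+\chi(y'(i)-y(i))\bigr).$$
Then $\omega\ge0$, and $\omega>0$ exactly when $y\to y'$.

The $|I|$-th tensor power of the character matrix has norm $q^{|I|/2}$. Applying this to the distribution of $y|_I$, we get
$$|\mathbb E\,\chi_I|\le q^{|I|/2}\sum_w\Pr[y|_I=w]^2\le(\sqrt q/\theta)^{|I|}.$$
For a column $j\notin J$, we apply the same bound separately for each common value at $j$ and sum. By (2) for $I\cup\{j\}$,
$$\bigl|\mathbb E[\chi_I\mathbf 1_{y(j)=y'(j)}]\bigr|\le(\sqrt q/\theta)^{|I|}/\theta.$$

Since $\sqrt q/\theta\le1/(4k)$, we have $\sum_{I\subseteq R}(\sqrt q/\theta)^{|I|}\le e^{1/4}<4/3$. Thus $\mathbb E\,\omega>2/3$. The pairs that agree on some column outside $J$ contribute at most $4d/(3\theta)<2/3$ to this expectation.

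So there are $y,y'\in F$ with $y\to y'$ that agree on no column outside $J$. They are distinct, since such columns exist. Both $(y,g)$ and $(y',g)$ pass. The first requires $f(Z(y,y',g))=1$ and the second requires $f(Z(y,y',g))=0$, a contradiction. □

**Lemma 4.** *Let $A$ be a convex constraint whose domain includes the box atoms, and let $D$ be a set of other atoms of its domain. Assume that the sets $Z$ of box atoms with $D\cup Z\models A$ form a nonempty union of boxes with header $y$. Let $Q$ be a $t$-translation of $P_A$. For a certificate $c$, let $f_c(Z)=1$ if and only if $D\cup Z\models U_c$. Then $y\in\Lambda(f_c)$ for some $c$.*

*Proof.* Choose a box $B(y,x)$ in the union. By Lemma 1(2), there is a certificate $c$ valid for $D\cup Y(y,x)$ such that $D\cup X(y,x)\models U_c$. Let $g$ be a restriction of $x$. By (1) and monotonicity, $f_c$ is $1$ on every probe $Z(y,y',g)$. Every probe $Z(y',y,g)$ is contained in $Y(y,x)$ and belongs to no box, so $f_c$ is $0$ on it by Lemma 1(1). Lemma 3 now applies. □

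### 6.2 Disjoint NP Pairs

The next lemma is a version for pairs of a result by Amir, Beigel and Gasarch (2003). We include a proof. The *label* of $z\in L_b$ is $b$.

**Lemma 5.** *Let $L_0,L_1\subseteq\{0,1\}^N$ be disjoint. Assume that a circuit $\Gamma$, given any $z_1,\dots,z_\ell\in L_0\cup L_1$, outputs an $\ell$-bit vector different from their vector of labels. Then the pair has a separator of size polynomial in $N$, $2^\ell$ and the size of $\Gamma$.*

*Proof.* A *predictor* is specified by an index $i$ and strings $z_j\in L_0\cup L_1$ for $j\ne i$, together with their labels. On input $z$, it runs $\Gamma$ with $z_i=z$. If the first $i-1$ output bits are correct, it votes against the $i$-th bit. Otherwise it abstains. It scores $1$ for a correct vote, $-1$ for a wrong one and $0$ for an abstention.

Draw $z_1,\dots,z_\ell$ independently from any distribution on $L_0\cup L_1$. Let $p_i$ be the probability that the first $i$ output bits are correct, so $p_0=1$ and $p_\ell=0$. The expected score for index $i$ is $p_{i-1}-2p_i$, and
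$$\sum_{i=1}^\ell2^{i-1}(p_{i-1}-2p_i)=1.$$
Thus some predictor has expected score at least $2^{-\ell}$.

By the minimax theorem, some distribution on predictors has expected score at least $2^{-\ell}$ on each $z\in L_0\cup L_1$. By Hoeffding's inequality and a union bound, the majority vote of some $2(N+1)4^\ell$ predictors is correct on all these inputs. □

**Theorem 2.** *Let $E_0,E_1$ be circuits with inputs $z,w\in\{0,1\}^N$, $N\ge2$, such that the sets $L_b=\{z:\exists w\ E_b(z,w)=1\}$ are disjoint. One can construct in polynomial time a circuit for a convex constraint $A$ with $N^{O(1)}$ atoms and the following property. If $P_A$ has a $t$-translation of size $s$, then $L_0$ and $L_1$ have a separator of size $(sN)^{O(t+1)}$.*

*Proof.* We may assume that $N$ is large. Put $d=N^3$, take $q$ as in Section 6.1, and let $\lambda=\lfloor\log q\rfloor\le N$. For each $k$ with $4\le k\le N$, take a separate copy of the box atoms and put $\ell=k\lambda$. Encode each $b\in\{0,1\}^\ell$ as a header $y_b$, by storing $\lambda$ bits in its value at each row.

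Tags are strings of a fixed length that encode tuples $(k,z_1,\dots,z_\ell)$. The constraint $A$ accepts $[\tau]\cup Z$ if $Z$ belongs to a box $B(y_b,x)$ of the $k$-th copy, where $x$ begins with $N$-bit strings $w_1,\dots,w_\ell$ such that $E_{b_i}(z_i,w_i)=1$ for all $i$. It accepts no other sets. There is room for these strings, as $\ell N\le d$.

Membership is tested by decoding the tag and the box, and then evaluating the circuits $E_b$. This takes polynomial time. Since $L_0$ and $L_1$ are disjoint, all accepted boxes with a given tag have the same header. Hence $A$ is convex.

Let $\kappa\le(sN)^{O(t+1)}$ be the number of certificates of the translation. Choose the least $k\ge4$ with $q^{k/20}>\kappa$. If $k>N$, then $\kappa\ge2^N$, and a table serves as a separator. Otherwise, we use the $k$-th copy and note that $2^\ell\le q^k\le q^4\kappa^{20}$.

Given $z_1,\dots,z_\ell\in L_0\cup L_1$, form their tag $\tau$ and compute all the lists $\Lambda(f_c)$ for $D=[\tau]$. Their total length is at most
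$$\kappa q^{0.9k}<q^{0.95k}\le(q/2)^k<2^\ell.$$
Output the first $b$ such that $y_b$ is in none of the lists. By Lemma 4, $b$ is not the vector of labels. The computation has a circuit of size $(sN)^{O(t+1)}$, and Lemma 5 completes the proof. □

**Corollary 3.**

1. *Assume that, for some fixed $t$, every convex-constraint program has a $t$-translation of polynomial size. Then every disjoint NP pair has polynomial-size separators, and there are no one-way functions secure against polynomial-size circuits.*
2. *Assume that, for some $\delta>0$, a disjoint NP pair has no separator of size $2^{N^\delta}$ for infinitely many input lengths $N$. Then there are $\gamma>0$ and infinitely many convex constraints $A$, with $n$ atoms and circuits of size $n^{O(1)}$, such that every $t$-translation of $P_A$ with $t\le n^\gamma$ has size at least $2^{n^\gamma}$.*
3. *If NP ⊆ P/poly, every convex-constraint program has a strongly equivalent monotone-constraint program of polynomial size.*

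*Proof.* The statements about NP pairs follow from Theorem 2, after padding inputs and witnesses to a common length.

If one-way functions secure against circuits exist, so does a pseudorandom generator $\Gamma:\{0,1\}^N\to\{0,1\}^{3N}$ secure against circuits (Håstad, Impagliazzo, Levin & Luby, 1999). Following Naor (1991), choose a string $\sigma$ not of the form $\Gamma(u)\oplus\Gamma(v)$. The range of $\Gamma$ and its shift by $\sigma$ are disjoint, and both have polynomial-size verifying circuits. A separator would distinguish one of the two associated distributions from the uniform one with advantage at least $1/2$. So Theorem 2 excludes polynomial-size translations.

For (3), membership in $A^+$ or $A^-$ is an NP question about a set and the circuit for $A$. Hence $mc(P)$ can be given by circuits of polynomial size. □

### 6.3 Computing Translations

For the problem of *finding* a translation, we obtain an exact characterization. We use two published results.

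- If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then NP = RP (Valiant & Vazirani, 1986).
- Given $m$ distinct points of $\mathbb F^2$, all polynomials of degree less than $N$ passing through more than $\sqrt{Nm}$ of them can be listed in time polynomial in $m$, $N$ and $|\mathbb F|$ (Guruswami & Sudan, 1999).

**Theorem 4.** *There is a randomized polynomial-time algorithm that, given a convex-constraint program, outputs with probability at least $2/3$ a uniformly equivalent monotone-constraint program if and only if NP = RP. The same holds for strong equivalence.*

*Proof.* (⇐) Reducing the error of an RP algorithm and fixing its random bits yields, with high probability, a circuit correct on all inputs of a given length (Adleman, 1978). In this way we construct circuits for all the closures $A^+$ and $A^-$, and we output $mc(P)$.

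(⇒) Let $\varphi$ be a formula with $N$ variables and size $O(N)$ that has exactly one satisfying assignment $x^*$. Any formula can be padded to this form with variables forced to be false. Take $d=N$ and a constant $k\ge4$, to be fixed below. Identify the headers with the elements of the field $\mathbb F=\mathbb F_{q^k}$ by a linear bijection, and put $p_x(T)=\sum_{j=1}^Nx_jT^{j-1}$.

For $\xi\in\mathbb F$, let $A_\xi$ be the union of the boxes $B(p_x(\xi),x)$ with $\varphi(x)=1$. It is a single box, so it is convex. Its circuit decodes $(y,x)$ and tests that $\varphi(x)=1$ and $y=p_x(\xi)$. For large $N$, the size of this circuit is bounded by a polynomial in $N$ whose degree does not depend on $k$.

Run the algorithm $N$ times on $P_{A_\xi}$. The outputs have at most $N^b$ certificates in total, where $b$ does not depend on $k$. Let $\Lambda_\xi$ be the union of their lists. Lemma 3 holds for arbitrary functions, so $|\Lambda_\xi|\le N^bq^{0.9k}$ even if some outputs are wrong. By Lemma 4, with probability at least $1-q^k3^{-N}$ we have $p_{x^*}(\xi)\in\Lambda_\xi$ for all $\xi$.

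Fix $k=\max(4,b+1)$, with $b$ an integer. Since $q^{0.1}\ge8N$, the number $m$ of points $(\xi,y)$ with $y\in\Lambda_\xi$ satisfies $Nm<q^{2k}$. The polynomial $p_{x^*}$ passes through $q^k>\sqrt{Nm}$ of these points. We can therefore recover it, and $x^*$ with it, in polynomial time. Hence NP = RP. □

## 7. Related Work

The reduction we analyze is due to Liu and Truszczyński (2006, Section 7). Their results concern semantics, and their application concerns weight constraints, so neither is affected by our bounds.

Alviano and Faber (2013) consider convex atoms that can be evaluated in polynomial time. They mention the decomposition into a monotone and an antimonotone part as a way to see that cautious reasoning is in coNP. That conclusion holds, since stability can be tested directly. Our results show that, under the assumptions above, the two parts cannot always be chosen efficiently evaluable. Alviano, Faber and Gebser (2015) and Janhunen (2023) give translations for particular kinds of aggregates, using new atoms.

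Lifschitz and Razborov (2006) and Shen and Zhao (2014) compare the succinctness of programs and propositional formulas when only the models must be preserved. By Proposition 1, that form of comparison does not expose the cost we study. It appears only when a context can be added.

The closest work in circuit complexity that we know of is by Amireddy, Jayasurya and Sarma (2023). They decompose any Boolean function of $n$ variables into $2n+1$ monotone functions of comparable complexity, and note that this number can be far from optimal. For a convex function, two components always suffice. Our bounds show, in the black-box model or conditionally, that the two can be much harder than the function itself. They also show that, without new atoms, polynomially many components do not help in a logic program.

Several of our tools come from elsewhere. Proposition 1 uses slice functions (Berkowitz, 1982), and the primed atoms of Proposition 2 are the usual encoding of negative literals. The union bound over oracle circuits in Theorem 1 is in the manner of Gennaro and Trevisan (2000). Grollmann and Selman (1988) connected disjoint NP pairs with cryptography.

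In Section 6, the columns form the polynomial design of Nisan and Wigderson (1994), and their use was suggested by the work of Balodis et al. (2021) on unambiguous DNFs. The rows draw on the idea of Sperner capacity (Calderbank et al., 1993). The maximization in Lemma 3 is the passage to a spread family familiar from sunflower arguments (Alweiss et al., 2021). The decoding step in Theorem 4 follows Sivakumar (1999).

## 8. Conclusions

Convex and monotone constraints have the same expressive power, but the passage from one to the other has a cost. For black-box constraints, it requires in the worst case either exponential size or linearly many new atoms. For circuits, it requires superpolynomial size with any bounded number of new atoms, unless all disjoint NP pairs have polynomial-size separators. A system that accepts arbitrary convex constraints should therefore evaluate them directly, introduce new atoms, or ask the user to supply the two monotone parts.

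Our hard constraints are constructed for the purpose, and we do not know whether a constraint in practical use behaves similarly. We also leave open the exact condition for the existence of polynomial-size translations without new atoms. By Corollary 3, it is implied by NP ⊆ P/poly and implies that all disjoint NP pairs have polynomial-size separators.
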